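# The Wyner Common Information of High-Temperature Spin Glasses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The existing local characterization of multivariate Wyner common information requires pairwise dependence, a fixed number of variables, and a restricted class of auxiliary variables. We remove these restrictions for the standard random model of higher-order dependence: $d$ binary variables whose log-likelihood is an isotropic Gaussian polynomial of fixed degree with no linear term. When $d\to\infty$ and then the dependence parameter $\epsilon\to0$, the common information per variable is asymptotic, in probability, to $\frac\epsilon2\min_{t>0}[\xi'(t)+1/t]$, where $\xi$ is the covariance function of the polynomial. In particular, interactions of order $p$ and small strength $\beta$ cost asymptotically $c_p\beta^{2/p}$ nats per variable, with $c_p$ explicit. The same formula gives the shared randomness needed to simulate the source in total variation.**

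## I. Introduction

The Wyner common information [1], [2] of random variables $X^d=(X_1,\dots,X_d)$ with joint distribution $P$ is

$$C(P)\triangleq\min I(W;X^d),\tag{1}$$

where $W$ ranges over the variables that make $X_1,\dots,X_d$ conditionally independent. It measures how much a latent variable must carry to explain all of the dependence, and it has been evaluated for few distributions [3].

Huang, Xu, Zheng and Wornell [4] approached (1) locally, allowing only those $W$ whose conditional distributions stay near the marginals. For two weakly dependent variables they obtained the nuclear norm of the canonical dependence matrix. For a fixed number of variables with no interactions of order three or more, they obtained a matrix factorization problem. This leaves open what replaces the matrix spectrum when many variables interact at higher orders.

In this paper, we answer this question for the mixed $p$-spin model without external field. Here $P(x)\propto e^{H(\sqrt\epsilon x)}$ on $\{\pm1\}^d$, and $H$ is a Gaussian polynomial of fixed degree with covariance function $\xi$. With no restriction on $W$, we prove that

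$$\frac{C(P)}{d}\sim\frac\epsilon2\,\lambda(\xi),\qquad \lambda(\xi)\triangleq\min_{t>0}\Big[\xi'(t)+\frac1t\Big],\tag{2}$$

in probability, as $d\to\infty$ and then $\epsilon\to0$. For interactions of a single order $p$ and strength $\beta$, the right side is

$$c_p\beta^{2/p},\qquad c_p\triangleq\frac{p\,\big(p(p-1)\big)^{1/p}}{2(p-1)}.\tag{3}$$

Thus, among interactions of comparable small strength, the highest order determines the common information. This effect is invisible at fixed $d$. There, $P$ is the uniform distribution mixed with point masses of total weight $O(\beta)$, so that $C(P)=O(\beta)$.

For $p=2$, $\lambda(\xi)$ is the spectral edge of the coupling matrix, and the upper bound comes from the classical Gaussian (Hubbard–Stratonovich) linearization, used for example in [5]. The new content of (2) concerns $p\ge3$. Related decompositions appear in [6], [7] in the study of mixing, and in [8] for Markov random fields of bounded degree. Eldan [9] and Austin [10] give mixtures whose components are close to products in transportation distance. We know of no earlier evaluation of (1) for a spin glass with $p\ge3$.

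The two bounds reach (2) by different routes. The converse builds a sum of squares from a message passing iteration, and shows that it would have negative mean if $W$ carried too little information. The construction draws $W$ from the density $e^{-\Psi}$, where $\Psi$ is a Legendre transform of $H$, and then removes a lower-order error. We borrow the inversion of the heat flow from unbiased estimation [11] and the Legendre transform from the saddlepoint method [12]. One step is a Kac–Rice computation of the kind used in [13].

## II. Preliminaries and Definitions

Logarithms are natural, and $\langle\cdot,\cdot\rangle$ is bilinear on $\mathbb C^d$. We write $\mathbb S$ for the sphere of radius $\sqrt d$, and $\mathbb B(r)$, $\mathbb B_{\mathbb C}(r)$ for the real and complex balls of radius $r\sqrt d$. The product distribution on $\{\pm1\}^d$ with mean $m$ is $Q_m$, so $Q_0$ is uniform. The constants $c,K>0$ and those in $O(\cdot)$ may depend on parameters already fixed, but not on $d$. "W.h.p." means with probability tending to one, and "w.o.p." means with probability at least $1-e^{-cd}$ for large $d$.

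### A. The Spin Glass Source

**Definition 1.** *Let $\xi(t)=\sum_{p\ge2}\beta_p^2t^p$ be a nonzero polynomial, with $\beta_p\ge0$, and let $G=(G_p)$ be tensors with independent standard Gaussian entries. Put*

$$H(u)\triangleq\sum_p\beta_p\,d^{-(p-1)/2}\langle G_p,u^{\otimes p}\rangle=\langle G,\mathbf a(u)\rangle,\tag{4}$$

*so that $\mathbb E[H(u)H(v)]=\langle\mathbf a(u),\mathbf a(v)\rangle=d\,\xi(\langle u,v\rangle/d)$. The spin glass source is $P_\epsilon(x)\propto e^{H(\sqrt\epsilon x)}$, $x\in\{\pm1\}^d$.*

We call $G$ *regular* if each $G_p$, as a multilinear form, has norm at most $K_0\sqrt d$. The regular set is convex and rotation invariant. For large $K_0$, a net argument shows that $G$ is regular w.o.p., also under the shifted laws used below. For regular $G$,

$$\|\nabla^jH(z)\|\le K\,d^{1-j/2}\big(1+\|z\|/\sqrt d\big)^K,\qquad z\in\mathbb C^d,\ 0\le j\le3.\tag{5}$$

We use Gaussian concentration, the Sudakov–Fernique inequality, and the following standard facts [14], [15].

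- A function on $SO(n)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by $s$ with probability at most $2e^{-cns^2}$.
- Fix $\tau>0$. A GOE matrix of order $d-1$ with off-diagonal variance $\sigma^2/d$ has least eigenvalue at least $-2\sigma-\tau$ w.o.p. Except with probability $e^{-cd^2}$, its spectral distribution is within bounded-Lipschitz distance $\tau$ of the semicircle law on $[-2\sigma,2\sigma]$.

### B. Planting and Message Passing

Let $\tilde H=\langle G,\tilde{\mathbf a}(\cdot)\rangle$ be of the form (4), with arbitrary real coefficients and covariance function $\tilde\xi$. The law *planted at $\theta$* is $G\sim N(\tilde{\mathbf a}(\theta),I)$. The next lemma is the usual planting argument [16].

**Lemma 2.** *Let $\pi$ be uniform on $\{\pm1\}^d$ or on $\mathbb S$, let $\mathcal Z=\int e^{\tilde H}d\pi$, and suppose $\mathbb E\mathcal Z^2=O((\mathbb E\mathcal Z)^2)$. For each $\tau>0$, w.o.p. $|\log\mathcal Z-d\tilde\xi(1)/2|\le\tau d$. Moreover, suppose each event $\mathcal E_\theta$ has probability at most $e^{-cd}$ under the law planted at $\theta$. Then w.o.p. the measure $e^{\tilde H}\pi/\mathcal Z$ gives mass at most $e^{-cd/2}$ to $\{\theta:G\in\mathcal E_\theta\}$.*

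*Proof.* By the Paley–Zygmund and Markov inequalities, $\log\mathcal Z$ is within $O(1)$ of $\log\mathbb E\mathcal Z=d\tilde\xi(1)/2$ with probability bounded below. It is $O(\sqrt d)$-Lipschitz in $G$, which gives the first claim. A Gaussian change of measure gives $\mathbb E\int e^{\tilde H(\theta)}1_{\mathcal E_\theta}\,d\pi\le e^{-cd}\,\mathbb E\mathcal Z$. Markov's inequality then gives the second claim. □

For real coefficients $b_k,c_k$ and an input $z$, set $u^{-1}=g^{-1}=0$ and

$$u^k=b_kz+c_kg^{k-1},\qquad g^k=\nabla H(u^k)-c_k\,\xi''\big(\langle u^k,u^{k-1}\rangle/d\big)\,u^{k-1}.\tag{6}$$

Each $u^k$ is a polynomial in $(z,G)$ whose degree is bounded independently of $d$.

**Proposition 3.** *Let $G$ be planted at $x\in\mathbb S$, with $\tilde H=H$. Let $z=x+sZ$, where $s\in\mathbb R$ and $Z\sim N(0,I)$ is independent of $G$. Then $\langle u^k,x\rangle/d\to\mu_k$ and $\|u^k\|^2/d\to r_k$ in probability, where $\mu_{-1}=r_{-1}=0$ and*

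$$\mu_k=b_k+c_k\xi'(\mu_{k-1}),\qquad r_k=\mu_k^2+b_k^2s^2+c_k^2\xi'(r_{k-1}).\tag{7}$$

*Proof.* Rotate so that $x=(1,\dots,1)$, and write $H=H^0+d\,\xi(\langle x,\cdot\rangle/d)$ with $H^0$ centered. Put $z^0=Z$, $f_{-1}=0$, $f_0=b_0z$, and

$$z^{k+1}=\nabla H^0(f_k)-c_k\xi''(\bar r_k)f_{k-1},\qquad f_k=\mu_kx+b_ksZ+c_kz^k\quad(k\ge1),$$

where $\bar r_k=\lim\langle f_k,f_{k-1}\rangle/d$. State evolution [17, Prop. 3.1] says that the empirical law of the coordinates of $(z^0,\dots,z^k)$ converges in probability, with second moments, to that of a centered Gaussian vector $(Z^0,\dots,Z^k)$. Here $Z^0$ is independent of the other entries, and $\operatorname{Var}Z^{j+1}=\xi'(\lim\|f_j\|^2/d)$. This gives (7) for $f_k$. By (5) and induction, $u^k=f_k+o(\sqrt d)$ and $g^k=z^{k+1}+\xi'(\mu_k)x+o(\sqrt d)$ in probability. □

## III. The Common Information of the Spin Glass Source

Let $M(P)$ be the least number of product distributions that have a mixture within total variation distance $1/d$ of $P$. Thus $\log M(P)$ is the shared randomness with which $d$ separate processors can simulate $P$ to this accuracy.

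Our characterization rests on two propositions, proved in Sections IV and V.

**Proposition 4.** *Let $\xi(1)\le1/4$ and $P\propto e^H$, and define $q_*\in(0,1)$ by*

$$\frac{q_*}{1-q_*}=\min_{t>1}\Big[\xi'(t)+\frac1{t-1}\Big].\tag{8}$$

*For each $\eta>0$, w.h.p. every $P'$ within total variation distance $1/d$ of $P$ satisfies $C(P')\ge\frac d2\big(q_*-\xi(1)-\eta\big)$.*

**Proposition 5.** *For each $\xi$ and $\eta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, w.h.p. there is a finite positive measure $\varpi$ on $\{f\in\mathbb R^d:\|f\|^2\le\epsilon(\lambda(\xi)+\eta)d\}$ with*

$$e^{H(\sqrt\epsilon x)}=\big(1+O(d^{-2})\big)\int e^{\langle f,x\rangle}\,\varpi(df)\quad\text{uniformly in }x\in\{\pm1\}^d.\tag{9}$$

**Theorem 6.** *For each $\xi$ as in Definition 1 and each $\eta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, w.h.p. as $d\to\infty$,*

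$$\Big|\frac{C(P_\epsilon)}{\epsilon d}-\frac{\lambda(\xi)}2\Big|\le\eta,\qquad\Big|\frac{\log M(P_\epsilon)}{\epsilon d}-\frac{\lambda(\xi)}2\Big|\le\eta.$$

*Proof.* Apply Proposition 4 to the covariance function $\xi(\epsilon\,\cdot)$. The right side of (8) is then at least $\epsilon\lambda(\xi)$, while $\xi(\epsilon)=O(\epsilon^2)$. Both lower bounds follow, since a mixture $P'$ of $M$ products has $C(P')\le\log M$.

For the upper bounds, normalize the integral in (9) to a distribution $P'$. It is a mixture of the products $Q_{\tanh f}$, and

$$D(Q_{\tanh f}\|Q_0)=\sum_i(f_i\tanh f_i-\log\cosh f_i)\le\tfrac12\|f\|^2.$$

By (9), $P_\epsilon=(1-\vartheta)P'+\vartheta P''$ for a distribution $P''$ and $\vartheta=O(d^{-2})$. Write $P''$ as a mixture of point masses, and let $W$ name the component. Then

$$I(W;X^d)\le\mathbb E\,D(P_{X^d|W}\|Q_0)\le\tfrac\epsilon2(\lambda(\xi)+\eta)d+\vartheta d\log2.$$

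Next put $\Gamma=\exp\{\frac\epsilon2(\lambda(\xi)+\frac32\eta)d\}$. By Hoeffding's inequality, each component $Q$ of $P'$ gives mass at most $e^{-cd}$ to $\{Q/Q_0>\Gamma\}$. Off this set, its density has squared $L^2(Q_0)$ norm at most $\Gamma$. Hence the average of $\lceil d^4\Gamma\rceil$ independently sampled components has expected total variation distance $O(d^{-2})$ from $P'$. □

In the usual high-temperature limit, only the highest order survives.

**Corollary 7.** *Let $P\propto e^{\beta H}$, let $p$ be the degree of $\xi$, and let $c_p$ be as in (3). For each $\eta>0$ and each sufficiently small fixed $\beta>0$, w.h.p. both $C(P)$ and $\log M(P)$ lie within a factor $1\pm\eta$ of $c_p(\beta\beta_p)^{2/p}d$.*

*Proof.* Calculus gives $\lambda(t^p)=2c_p$. For the lower bound, apply Proposition 4 to $\beta^2\xi$ and keep only the top-degree term in (8). For the upper bound, apply Proposition 5 to each nonzero homogeneous part, with covariance function $t^j$ and $\epsilon=(\beta\beta_j)^{2/j}$, and multiply the representations. The fields $f$ add. Those with $j<p$ have norm $O(\beta^{1/j}\sqrt d)$, which is negligible beside $\beta^{1/p}\sqrt d$. Conclude as in Theorem 6. □

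## IV. The Converse

Throughout this section $\xi(1)\le1/4$. If $X\sim Q_m$ and $\|m\|^2=qd$, then $X$ is $m$ plus noise of average variance $1-q$. Removing this noise corresponds to the negative variance $s^2=q-1$ in (7). We first show that this produces a negative squared norm when $q<q_*$.

**Lemma 8.** *For $0\le q<q_*$ there are $n$ and real coefficients $b_k,c_k$ such that (7), evaluated at $s^2=q-1$, gives $r_n<0$.*

*Proof.* Let $v=1-q$, and choose $\tau>0$ with $q/v+2\tau\le q_*/(1-q_*)$. Suppose $0\le r_{k-1}\le\mu_{k-1}$, as holds for $k=0$. Put $a=\xi'(\mu_{k-1})$ and $\gamma=q/v-a$.

If $\gamma<0$, take $b_k=1$ and $c_k=-1/(1+a)$. Then $r_k\le1/(1+a)-v<0$, and we stop.

If $\gamma\ge0$, put $t=1+1/(\gamma+\tau)$ and take $(b_k,c_k)=\frac t{1+\gamma}(1/v,-1)$. Since $1/v-a=1+\gamma$, we get

$$\mu_k=t,\qquad r_k\le\frac{t^2\gamma}{1+\gamma}\le t.$$

We stop if $r_k<0$, and otherwise continue. For $k\ge1$, (8) gives

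$$0<\frac1{\mu_k-1}=\frac qv+\tau-\xi'(\mu_{k-1})\le\frac1{\mu_{k-1}-1}-\tau,$$

so the procedure terminates. □

Fix such $q$ and coefficients, and write $r_n=-4\alpha$. Using (6), define the real polynomials

$$F(z)\triangleq\langle u^n,u^n\rangle,\qquad T(z)\triangleq\mathbb E_ZF\big(z+\mathrm i\sqrt{1-q}\,Z\big).$$

The forward and backward heat flows cancel on polynomials, so

$$\mathbb E_ZT\big(m+\sqrt{1-q}\,Z\big)=F(m)\ge0,\qquad m\in\mathbb R^d.\tag{10}$$

For a rotation $\Omega$, replacing $H$ by $H\circ\Omega$ replaces $T$ by $T\circ\Omega$. For regular $G$,

$$|T(z)|/d+\big(\|\nabla_zT\|+\|\nabla_GT\|\big)/\sqrt d\le K\big(1+\|z\|/\sqrt d\big)^K.\tag{11}$$

Indeed, the bound on $T$ follows from (5). It persists under complex perturbations of $(z,G)$ of Euclidean norm $\sqrt d$, so Cauchy's estimate bounds the gradients.

The next lemma transfers (10) to binary noise, even when $m$ depends on $G$.

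**Lemma 9.** *W.h.p., uniformly in $m\in[-1,1]^d$,*

$$\mathbb E_{Q_m}T=\mathbb E_ZT\Big(m+\sqrt{1-\|m\|^2/d}\;Z\Big)+O(d^{3/4}).\tag{12}$$

*Proof.* Fix $m$ and a unit vector $e$ whose span contains $m$. Let $\Omega$ be uniform among the rotations fixing $e$. Replacing $H$ by $H\circ\Omega$ preserves its law and the Gaussian average in (12). It changes the left side to

$$\phi(\Omega)=\mathbb E\,T(m+\Omega N),\qquad N=X-m,\quad X\sim Q_m.$$

Since $\operatorname{Cov}N\preceq I$, we have $\mathbb E\|(\Omega-\Omega')N\|\le\|\Omega-\Omega'\|_{\mathrm F}$. For regular $G$, (11) therefore makes $\phi$ an $O(\sqrt d)$-Lipschitz function. It is within $d^{3/4}$ of its mean except with probability $2e^{-cd^{3/2}}$.

We have $\mathbb E\langle N,e\rangle^2\le1$, and $\|N\|^2$ has mean $d-\|m\|^2$ and variance at most $4d$. The component of $\Omega N$ orthogonal to $e$ has a uniform direction. Hence $\Omega N$ can be coupled with $\sqrt{1-\|m\|^2/d}\,Z$ at $L^2$ distance $O(d^{1/4})$. By (11), the mean of $\phi$ is within $O(d^{3/4})$ of the Gaussian average.

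Finally, take a union bound over a grid of mesh $d^{-2}$, which has $e^{O(d\log d)}$ points. Rounding $m$ to the grid changes both averages by $O(1)$. □

*Proof of Proposition 4.* Under the law planted at $x$, Proposition 3 and uniform integrability on the regular set give $\mathbb E_ZF(x+sZ)/d\to r_n(s^2)$ in probability for every real $s$. Both sides are polynomials in $s$ of bounded degree. By interpolation, the convergence also holds at $s=\mathrm i\sqrt{1-q}$. That is, $T(x)/d\to-4\alpha$.

By (11), $T(x)$ agrees on the regular set with an $O(\sqrt d)$-Lipschitz function of $G$. Hence $T(x)\le-3\alpha d$ w.o.p. under the planted law. Lemma 2 applies, because $\xi(t)\le t^2/4$ on $[-1,1]$ and $\mathbb E\exp\{\langle x,x'\rangle^2/(4d)\}\le\sqrt2$ for independent uniform $x,x'$. Thus w.h.p. every $P'$ in the statement satisfies

$$P'(T>-3\alpha d)\le2/d.\tag{13}$$

On the other hand, (10)–(12) give $\mathbb E_{Q_m}T\ge-\alpha d$ whenever $\|m\|^2/d$ lies in a small fixed neighborhood of $q$. Since $T=O(d)$ on the cube, such $m$ have $Q_m(T>-3\alpha d)\ge c$. By (13), they carry weight $O(1/d)$ in any representation $P'=\mathbb E\,Q_{m_W}$. Finitely many of these neighborhoods cover $[0,q_*-\eta/2]$, so

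$$\mathbb E\|m_W\|^2\ge\big(q_*-\eta/2-o(1)\big)d.$$

Pinsker's inequality, applied to each coordinate, gives

$$I(W;X^d)=\mathbb E\,D(Q_{m_W}\|Q_0)-D(P'\|Q_0)\ge\tfrac12\mathbb E\|m_W\|^2-D(P'\|Q_0).$$

Under the planted law, $H(x)\sim N(d\xi(1),d\xi(1))$. Lemma 2 therefore gives $D(P\|Q_0)=\mathbb E_PH-\log\mathcal Z=d\xi(1)/2+o(d)$ in probability. By continuity of entropy, $D(P'\|Q_0)=D(P\|Q_0)+O(1)$, which completes the proof. □

## V. The Optimal Auxiliary Variable

The minimizer $t_*$ in (2) satisfies $t_*^2\xi''(t_*)=1$. Take $t$ slightly below $t_*$, and replace $(H,\xi,\epsilon)$ by $(H(\sqrt t\,\cdot),\xi(t\,\cdot),\epsilon/t)$. This preserves $P_\epsilon$. It therefore suffices to assume

$$\sigma^2\triangleq\xi''(1)<1$$

and to prove Proposition 5 with $1+\xi'(1)$ in place of $\lambda(\xi)$.

### A. The Legendre Transform

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\bar H(y)=\chi(\|y\|/\sqrt d)H(y)$. For a large constant $L$, define

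$$\Phi(y)\triangleq\bar H(y)+\frac L2\big(\|y\|-\sqrt d\big)^2,\qquad\Psi(h)\triangleq\max_y\big[\langle h,y\rangle-\Phi(y)\big],$$

$$\Lambda(u)\triangleq\log\int e^{\langle h,u\rangle-\Psi(h)}dh,\qquad\nu_u(dh)\triangleq e^{\langle h,u\rangle-\Psi(h)-\Lambda(u)}dh.$$

For regular $G$ and large $L$, the function $\phi=L\|\cdot\|^2-\Phi$ is convex. Hence so is

$$\Psi(h)-\frac{\|h\|^2}{4L}=\max_w\Big[\phi\Big(w+\frac h{2L}\Big)-L\|w\|^2\Big].$$

Each $\nu_u$ is therefore strongly log-concave, with Poincaré constant at most $2L$.

Write $\mathrm{Br}_f(y',y)=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$, and set

$$\kappa_*=1+\sigma^2,\qquad\delta=(1-\sigma)^2,\qquad c_0=\delta/26.$$

Given $\eta>0$, we call $h$ *good* if $\|h\|^2\le(1+\xi'(1)+\eta)d$ and $h=\nabla\Phi(y)$ for some $y$ with $1\le\|y\|/\sqrt d\le3/2$ and

$$\mathrm{Br}_\Phi(y',y)\ge c_0\|y'-y\|^2\quad\text{for all }y'\in\mathbb R^d.\tag{14}$$

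**Lemma 10.** *For sufficiently large fixed $L$, w.o.p. $\nu_0(h\text{ is not good})\le e^{-cd}$.*

*Proof.* In this proof, $K$ and the constants in $O(\cdot)$ do not depend on $L$.

*Step 1: most directions are stable.* Call $\theta\in\mathbb S$ *stable* if

$$\|\nabla H(\theta)+\kappa_*\theta\|^2\le\big(1+\xi'(1)+\eta/2\big)d,\tag{15a}$$

$$S(\theta')\triangleq\mathrm{Br}_H(\theta',\theta)+\frac{\kappa_*}2\|\theta'-\theta\|^2\ge\frac\delta4\|\theta'-\theta\|^2\quad\text{for all }\theta'\in\mathbb S.\tag{15b}$$

We apply Lemma 2 on $\mathbb S$ to $\tilde H(\theta)=H(\theta)-\langle\theta,\nabla H(\theta)\rangle$, for which $\tilde\xi(q)=\sum_p(p-1)^2\beta_p^2q^p$. For $|q|\le1$,

$$\frac{p-1}p|q|^p\le\frac{q^2}2+\frac{q^4}4+\frac{q^6}6+\frac{q^8}8.$$

This is immediate for $p=2$. For larger $p$, AM–GM bounds the right side below by both $|q|^3/\sqrt2$ and $q^4$. Hence $\tilde\xi(q)\le-\frac{\sigma^2}2\log(1-q^2)$. The overlap of two uniform points has density $O(\sqrt d)(1-q^2)^{(d-3)/2}$, so the second moment condition holds.

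We now show that $\theta$ is stable w.o.p. under the law planted at $\theta$. Under this law,

$$\mathbb EH(u)=d\,[\xi(q)-q\xi'(q)],\qquad q=\langle u,\theta\rangle/d.$$

Thus $\nabla H(\theta)+\kappa_*\theta$ is Gaussian with mean $\theta$ and covariance $\xi'(1)I+\sigma^2\theta\theta^{\mathrm T}/d$, which gives (15a).

The restriction $A_\theta$ of $\nabla^2H(\theta)$ to $\theta^\perp$ is a GOE matrix with off-diagonal variance $\sigma^2/d$, with or without planting. Since $\kappa_*-2\sigma=\delta$, Taylor's theorem and (5) give (15b) w.o.p. for $\|\theta'-\theta\|\le b\sqrt d$, where $b>0$ is a small constant.

For the other points, consider a band $\langle\theta',\theta\rangle=qd$ with $q<1$, and put

$$a=\frac{1+q}2\cdot\frac{\xi'(1)-\xi'(q)}{1-q}\in[0,\sigma^2].$$

On this band,

$$\mathbb ES(\theta')=d\Big[1-q+\sum_p\beta_p^2(p-1)(1-q^p)\Big]\ge d(1-q)(1+a),$$

because

$$(p-1)(1-q^p)-\frac p2(1+q)(1-q^{p-1})=\frac{1-q}2\sum_{j=0}^{p-1}(1-q^j)(1-q^{p-1-j})\ge0.$$

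For two points $\theta',\theta''$ of the band, with overlap $q'=\langle\theta',\theta''\rangle/d$,

$$\begin{aligned}\operatorname{Var}[S(\theta')-S(\theta'')]&=2d[\xi(1)-\xi(q')]+[\xi'(1)-2\xi'(q)]\,\|\theta'-\theta''\|^2\\&\le2[\xi'(1)-\xi'(q)]\,\|\theta'-\theta''\|^2.\end{aligned}$$

Sudakov–Fernique comparison with a linear process bounds the expected maximum of $\mathbb ES-S$ on the band by $2d(1-q)\sqrt a$. Consequently,

$$\mathbb E\min_{\text{band}}S\ge d(1-q)(1-\sqrt a)^2\ge\frac\delta2\|\theta'-\theta\|^2.$$

Gaussian concentration on a fine finite grid of $q\in[-1,1-b^2/2]$, together with (5), completes (15b). By Lemma 2, w.o.p. the unstable directions carry an exponentially small fraction of $\int e^{\tilde H}d\pi$.

*Step 2: stable directions give good points.* Use the coordinates $y=(1+\kappa/L)\theta$, with $\theta\in\mathbb S$. For bounded $\kappa$ and large $L$, we have $\nabla\Phi(y)=\nabla H(y)+\kappa\theta$. Suppose $\theta$ is stable and $|\kappa-\kappa_*|\le\tau$. For any $y'$ with direction $\theta'\in\mathbb S$, put

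$$v=\|\theta'-\theta\|,\qquad w=\big|\|y'\|-\|y\|\big|.$$

The radial term of $\Phi$ contributes

$$\frac L2w^2+\frac{\kappa\|y'\|}{2\sqrt d}v^2\ge\frac L2w^2+\frac\kappa2v^2-\kappa vw$$

to $\mathrm{Br}_\Phi(y',y)$. The Hessian of $\bar H$ is bounded everywhere. Passing through the point $(1+\kappa/L)\theta'$ and using (5), we obtain

$$\mathrm{Br}_{\bar H}(y',y)\ge\mathrm{Br}_H(\theta',\theta)-K(v^2/L+vw+w^2).$$

Adding these bounds and using (15b),

$$\mathrm{Br}_\Phi(y',y)\ge\Big(\frac\delta4-\frac\tau2-\frac KL\Big)v^2-Kvw+\Big(\frac L2-K\Big)w^2.$$

For small $\tau$ and large $L$, this is at least $\frac\delta8(v^2+w^2)\ge c_0\|y'-y\|^2$. The required bound on $\|\nabla\Phi(y)\|$ follows from (15a). Thus $\nabla\Phi(y)$ is good. Fix such a $\tau<\delta$, and let $\mathcal Y$ be the set of these $y$. By (14), each is the unique maximizer for $h=\nabla\Phi(y)$.

*Step 3: change of variables.* For regular $G$ we have $\Psi(h)\ge\sqrt d\|h\|-Kd$ everywhere and $\Psi\le Kd$ on $\mathbb B(1)$. So $\nu_0$ has mass at most $e^{-d}$ outside a ball $\mathbb B(K_1)$, with $K_1$ independent of $L$.

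For $h\in\mathbb B(K_1)$, every maximizer $y$ is nonzero and satisfies $\nabla\Phi(y)=h$ and $\nabla^2\Phi(y)\succeq0$. The first condition forces $\kappa=O(1)$, and then

$$-\Psi(h)=\tilde H(\theta)-\kappa d+O(d/L).$$

The matrix $\nabla^2\Phi(y)$ has tangential block $\kappa I+A_\theta+O(1/L)$ and normal entry $L+O(1)$. By (5) and a net of $e^{O(d)}$ points, w.o.p. the spectral distribution of $A_\theta$ is within any fixed distance of the semicircle law $\mathsf s$ on $[-2\sigma,2\sigma]$, uniformly in $\theta$.

Let $\ell(\kappa)=\int\log|\kappa+s|\,\mathsf s(ds)$. Write $o_L(1)$ for errors made arbitrarily small by taking $L$, and then $d$, large. Positive semidefiniteness forces $\kappa\ge2\sigma-o_L(1)$ and

$$\tfrac1d\log\det\nabla^2\Phi(y)\le\ell(\kappa)+o_L(1).$$

Equality holds on $\mathcal Y$, where $\nabla^2\Phi\succeq2c_0I$. By the area formula, the measure $e^{-\Psi(h)}dh$ on $\mathbb B(K_1)$ is therefore dominated by the image of

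$$\exp\big\{\tilde H(\theta)+d\,[\ell(\kappa)-\kappa+o_L(1)]\big\}\,\pi(d\theta)\,d\kappa,$$

with equality on $\mathcal Y$, up to a common normalizing factor.

The function $\ell$ is continuous, and for $\kappa\ge2\sigma$,

$$\ell'(\kappa)=\frac{\kappa-\sqrt{\kappa^2-4\sigma^2}}{2\sigma^2}.$$

Hence $\ell(\kappa)-\kappa$ is strictly concave on this range. Since $\sigma<1$, it is maximal at $\kappa_*$. Relative to $\mathcal Y$, both the region $|\kappa-\kappa_*|>\tau$ and the unstable directions thus have weight at most $e^{-(c-o_L(1))d}$, with $c$ independent of $L$. Taking $L$ large proves the lemma. □

### B. The Laplace Transform

Fix $L$, and let $\mathcal E$ be the event that $G$ is regular and the conclusion of Lemma 10 holds. On $\mathcal E$, Cauchy–Schwarz and $\nabla^2\Lambda\preceq2LI$ give $\nu_u(\mathcal A)\le\nu_0(\mathcal A)^{1/2}e^{L\|u\|^2}$ for every set $\mathcal A$. Hence, for a small constant $\rho>0$,

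$$\nu_u(h\text{ is not good})\le e^{-cd},\qquad u\in\mathbb B(\rho).\tag{16}$$

Let $y(h)=\nabla\Psi(h)$ be the maximizer, which is unique almost everywhere. By strong log-concavity, all fixed moments of $\|h\|/\sqrt d$ and $\|y(h)\|/\sqrt d$ under these $\nu_u$ are bounded. If $h$ is good, optimality at $h'$ gives $\langle h'-h,y(h')-y(h)\rangle\ge\mathrm{Br}_\Phi(y(h'),y(h))$. Therefore

$$\|y(h')-y(h)\|\le\|h'-h\|/c_0\quad\text{for all }h'.\tag{17}$$

We next show that $\Lambda$ reproduces $H$ up to a nearly radial function.

**Lemma 11.** *W.h.p., $R\triangleq\Lambda-H$ satisfies $|R(u)-R(u')|\le d^{2/3}$ whenever $\|u\|=\|u'\|\le\rho\sqrt d$.*

*Proof.* Integration by parts in $h$ and differentiation of the maximum in $G$ give

$$\mathbb E_{\nu_u}y=u,\qquad\nabla_GR(u)=\mathbb E_{\nu_u}\big[\chi(\|y\|/\sqrt d)\,\mathbf a(y)\big]-\mathbf a(u).$$

This gradient is $O(\sqrt d)$ for every $G$, because of the cutoff. We claim that it is $O(1)$ on $\mathcal E$.

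By (17), the projection of $y$ on any unit vector agrees on the good set with a $1/c_0$-Lipschitz function of $h$. The Poincaré inequality and (16) give $\|\operatorname{Cov}_{\nu_u}y\|=O(1)$. For an independent copy $y'$, both $\langle y,y'\rangle/d$ and $\langle y,u\rangle/d$ thus have mean $\|u\|^2/d$ and variance $O(1/d)$. Up to an exponentially small error,

$$\|\nabla_GR(u)\|^2=d\;\mathbb E\Big[\xi\Big(\frac{\langle y,y'\rangle}d\Big)-2\xi\Big(\frac{\langle y,u\rangle}d\Big)+\xi\Big(\frac{\|u\|^2}d\Big)\Big].$$

Expand $\xi$ about $\|u\|^2/d$. The constant and linear terms vanish, which proves the claim.

We now use the Maurey–Pisier interpolation [18]. For an independent copy $G'$, the path $G\cos\varphi+G'\sin\varphi$ is independent of its velocity at each $\varphi$. Integrating along $0\le\varphi\le\pi/2$ gives, for any finite $\mathcal N\subset\mathbb B(\rho)$,

$$\mathbb E\max_{u\in\mathcal N}|R(u)-\mathbb ER(u)|\le\frac\pi2\sqrt{2\log(2|\mathcal N|)}\;\mathbb E\max_{u\in\mathcal N}\|\nabla_GR(u)\|.$$

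Let $\mathcal N$ consist of $1$-nets of the spheres of integer radius. The right side is then $O(\sqrt{d\log d})$. The mean $\mathbb ER(u)$ depends only on $\|u\|$, and $R$ is $O(\sqrt d)$-Lipschitz on $\mathcal E$. Markov's inequality finishes the proof. □

**Lemma 12.** *After decreasing $\rho$, on $\mathcal E$ there is a holomorphic function $\tilde\Lambda=O(d)$ on $\mathbb B_{\mathbb C}(\rho)$ that is real on $\mathbb B(\rho)$ and satisfies $|\Lambda-\Lambda(0)-\tilde\Lambda|\le d^{-2}$ there.*

*Proof.* Let $h$ be good. At $y(h)$ we have $2c_0I\preceq\nabla^2\Phi\preceq2LI$. Moreover, $\Phi$ extends holomorphically, with bound $O(d)$, to the complex ball of radius $\sqrt d/10$ about $y(h)$. By Cauchy's estimates, the inverse function theorem and (17), $y(\cdot)$ extends holomorphically to the complex ball of radius $r\sqrt d$ about $h$, for a constant $r>0$. For small $r$, the Hermitian part of its Jacobian there is at least $I/(4L)$. Extensions from different good points agree on overlaps, since they agree at real points.

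For real $u$, consider

$$dh_t^u=\big(u-\nabla\Psi(h_t^u)\big)dt+\sqrt2\,dB_t,$$

with one initial point drawn from $\nu_0$ and one Brownian motion for all $u$. The equation has a unique strong solution because $\Psi$ is convex [19]. It preserves $\nu_u$ and contracts at rate $1/(2L)$. At time $t_d=\log^2d$, therefore,

$$\mathbb Eh^u_{t_d}=\nabla\Lambda(u)+O(d^{-3}).$$

Let $\mathcal A$ be the event that the stationary path $h^0_t$ stays within $r\sqrt d/2$ of the good set until time $t_d$. It holds w.o.p. Indeed, (16) applies at every multiple of $1/d$, and in the following time $1/d$ the path moves by $r\sqrt d/2$ with probability at most $e^{-d}$.

On $\mathcal A$, the difference $w_t=h^u_t-h^0_t$ solves

$$\dot w_t=u-\big[y(h_t^0+w_t)-y(h_t^0)\big],\qquad w_0=0.$$

This equation makes sense for complex $u$ while $\|w_t\|<r\sqrt d/2$, and the Jacobian bound gives $\|w_t\|\le4L\|u\|$. If $\rho<r/(8L)$, the solution exists until $t_d$ and is holomorphic in $u$.

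Thus $g(u)=\mathbb E[(h^0_{t_d}+w_{t_d})1_{\mathcal A}]$ is holomorphic and $O(\sqrt d)$. It equals $\nabla\Lambda(u)+O(d^{-3})$ for real $u$. Take $\tilde\Lambda(u)=\int_0^1\langle g(su),u\rangle\,ds$. □

### C. Removing the Remainder

An error of $d^{2/3}$ in the exponent is still too large for (9). We cancel it with a second, much smaller field, supplied by the following lemma.

**Lemma 13.** *Let $U=\sum_{k=2}^dU_k$ be a real polynomial whose homogeneous parts satisfy $|U_k|\le100^{-k}d$ on $\mathbb B_{\mathbb C}(1)$. There is a finite positive measure $\nu'$ on $\mathbb B(3)$ with*

$$\log\int e^{\langle w,y\rangle}\nu'(dw)=\tfrac12\|y\|^2+U(y)+O(e^{-d/2}),\qquad y\in\mathbb B(1).$$

*Proof.* With $B_t$ a standard Brownian motion in $\mathbb R^d$, define polynomials for $2\le k\le d$ by

$$V_k(t,z)=\mathbb EU_k(z+\mathrm iB_t)-\frac12\sum_{\substack{j+l=k\\j,l\ge2}}\int_0^t\mathbb E\langle\nabla V_j,\nabla V_l\rangle(s,z+\mathrm iB_{t-s})\,ds.$$

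Their sum $V$ satisfies $V(0,\cdot)=U$ and

$$\partial_tV+\tfrac12\Delta V+\tfrac12\langle\nabla V,\nabla V\rangle=\tfrac12\sum_{j+l>d}\langle\nabla V_j,\nabla V_l\rangle.\tag{18}$$

For $2\le k\le d$ and $a\ge0$, let $\phi_t=\|z+\mathrm iB_t\|^2+a$. Itô's formula gives $\frac d{dt}\mathbb E\phi_t^{k/2}\le\frac k2(d+k-2)\,\mathbb E\phi_t^{k/2-1}$. By Jensen's inequality,

$$\mathbb E\big(\|z+\mathrm iB_t\|^2+a\big)^{k/2}\le\big(\|z\|^2+a+2dt\big)^{k/2}.\tag{19}$$

Put $\omega=\|z\|^2/d+4t$. We show by induction that

$$|V_k|\le\frac{v_k}k\,d\,\omega^{k/2},\qquad v_k\triangleq k\,100^{-k}+4\sum_{j+l=k}v_jv_l.$$

Cauchy's estimate at radius $\sqrt{d\omega}/j$ gives $\|\nabla V_j\|\le e\,v_j\sqrt d\,\omega^{(j-1)/2}$. The inductive step follows from (19), the bound $e^2/2<4$, and

$$\int_0^t\big(\|z\|^2/d+2t+2s\big)^{(k-2)/2}ds\le\omega^{k/2}/k.$$

The sums $s_n=\sum_{k\le n}12^kv_k$ satisfy $s_n\le\frac1{16}+4s_{n-1}^2$, so $s_n\le\frac18$. On $[0,1]\times\mathbb B(3)$ we have $\omega<16$. There $|V|\le d/96$, and the right side of (18) is $O(2^{-d})$.

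For $y\in\mathbb B(1)$, let $\mathsf T$ be the exit time of $y+B_t$ from $\mathbb B(3)$, capped at $1$. Itô's formula and (18) give

$$\mathbb E\,e^{V(\mathsf T,\,y+B_{\mathsf T})}=e^{U(y)+O(2^{-d})}.$$

Doob's inequality for $e^{\|B_t\|^2/4}$ bounds the exit probability by $2^{d/2}e^{-d}$. Since $|V|\le d/96$,

$$\mathbb E\big[e^{V(1,y+B_1)}\,1\{y+B_1\in\mathbb B(3)\}\big]=e^{U(y)+O(e^{-d/2})}.$$

Take $\nu'$ to be $e^{V(1,w)}$ times the standard Gaussian measure, restricted to $\mathbb B(3)$. □

*Proof of Proposition 5.* Subtract from $\tilde\Lambda-H$ its average over real rotations, and call the result $\tilde R$. It is holomorphic and $O(d)$ on $\mathbb B_{\mathbb C}(\rho)$. By Lemmas 11 and 12, w.h.p. $|\tilde R|\le2d^{2/3}$ on $\mathbb B(\rho)$. The subtracted average is constant on real spheres. So, for $u=\sqrt\epsilon x$ with $x\in\{\pm1\}^d$ and $\sqrt\epsilon\le\rho$,

$$H(u)=\Lambda(u)-\tilde R(u)+\text{const}+O(d^{-2}).\tag{20}$$

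For $\theta\in\mathbb S$, apply the two-constants theorem to $s\mapsto\tilde R(s\rho\theta)$ on each half of the unit disc. Near $s=0$ the diameter has harmonic measure at least $3/4$. Hence this function is $O(d^{3/4})$ on a disc of fixed radius. By Cauchy's estimate, there is a constant $\rho_1>0$ such that the homogeneous parts of $\tilde R$ satisfy

$$|\tilde R_k|\le Kd^{3/4}\rho_1^{-k}\quad\text{on }\mathbb B(1).\tag{21}$$

A real homogeneous polynomial on Euclidean space has the same norm as its symmetric multilinear form [20]. Thus (21) holds on $\mathbb B_{\mathbb C}(1)$ with an extra factor $2^{k/2}$.

Let $J$ be a large constant, and define $\gamma$ by $\gamma\log(100\sqrt2J/\rho_1)=1/5$. For large $d$, Lemma 13 applies to

$$U(y)=-\sum_{2\le k\le\gamma\log d}\tilde R_k(Jy).$$

Choose $\epsilon_0\le\rho^2$ so that $\gamma\log(\rho_1/\sqrt{\epsilon_0})\ge3$. By (21), the terms with $k>\gamma\log d$ contribute $O(d^{-2})$ to $\tilde R(u)$. The linear term is $-\tilde R_1(u)=\langle w_0,u\rangle$, with $\|w_0\|=O(d^{1/4})$.

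Combining (16), (20), and Lemma 13 at $y=u/J$, we obtain

$$e^{H(\sqrt\epsilon x)}=\text{const}\cdot\big(1+O(d^{-2})\big)\int_{h\text{ good}}\int e^{\sqrt\epsilon\,\langle h+w/J+w_0,\,x\rangle}\,\nu'(dw)\,\nu_0(dh).$$

Every field in this representation has norm at most

$$\sqrt{\epsilon d}\,\Big(\sqrt{1+\xi'(1)+\eta}+3/J+o(1)\Big).$$

Since $\eta$ and $1/J$ can be taken arbitrarily small before $\epsilon_0$ is chosen, the proposition follows. □
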